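\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{{\mathcal{X}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{How Far the Delay-Free Rate of the Proximal Incremental Aggregated Gradient Method Extends under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a convex composite problem with total smoothness constant $L$ and quadratic growth constant $\beta\le L$. Zhang showed that the proximal incremental aggregated gradient (PIAG) method with delays less than $m$ converges with the delay-free factor $1/(1+\alpha\beta)$ for step-sizes $\alpha$ up to about $1/(Lm^2)$. We determine, up to absolute constants, how far this range can be enlarged. For Zhang's inequality as stated, planar examples show that the order $1/(Lm^2)$ is optimal. If a constant prefactor is allowed, the factor persists up to step-sizes of order $1/(Lm+\sqrt{L\beta}\,m^{3/2})$ and no further. The term in $m^{3/2}$ is absent under strong convexity. It comes from matching upper and lower bounds on the worst-case exponent, which falls short of $\alpha\beta$ by a fraction of order $\alpha^3L\beta^2m^3$ when $1000/m^3\le\alpha L\le 1/(100m)$. The lower bound is given by a single finite-dimensional problem with quadratic components, processed in cyclic order.
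\end{abstract}

\section{Introduction}
Many tasks in learning and signal processing take the form
\begin{equation}\label{main}
\Min_{x\in\RR^d}\ \Phi(x)\triangleq F(x)+h(x),\qquad F(x)=\sum_{n=1}^N f_n(x),
\end{equation}
with smooth convex components $f_n$ and a convex regularizer $h$. The proximal incremental aggregated gradient (PIAG) method avoids full gradient evaluations by reusing old component gradients. Given a step-size $\alpha>0$ and delays $\tau_k^n\in\{0,\dots,\tau\}$, it computes
\begin{equation}\label{piag}
g_k=\sum_{n=1}^N\nabla f_n(x_{k-\tau_k^n}),\qquad
x_{k+1}=\arg\min_x\Big\{h(x)+\ip{g_k}{x}+\frac1{2\alpha}\|x-x_k\|^2\Big\}.
\end{equation}
We write $m=\tau+1$ throughout. Let $L$ be the sum of the Lipschitz constants of the $\nabla f_n$, and suppose that $\Phi$ grows quadratically, with constant $\beta$, away from its set of minimizers $\cX$. Zhang \cite[Theorem 1]{Z} introduced the Lyapunov function
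$$\Psi(x)\triangleq\Phi(x)-\Phi^*+\frac1{2\alpha}d^2(x,\cX)$$
and proved that
\begin{equation}\label{zhang}
\Psi(x_k)\le(1+\alpha\beta)^{-k}\,\Psi(x_0)\quad\text{for all }k\ge0,
\end{equation}
provided that
$$\alpha\le\alpha_0\triangleq\frac1\beta\Big[\Big(1+\frac{\beta}{Lm}\Big)^{1/m}-1\Big].$$
Note that $1/(Lm^2+\beta m)\le\alpha_0\le1/(Lm^2)$.

The factor in \eqref{zhang} does not involve the delay, which enters only through $\alpha_0$. The method itself is now known to converge for step-sizes of order $1/(Lm)$. One may therefore suspect that the quadratic dependence of $\alpha_0$ on $m$ is a product of the proof, and that the same factor is valid in the larger range. We show that this is false, and we find the range in which the factor is valid.

\subsection{Related work}
For strongly convex problems, Aytekin, Feyzmahdavian and Johansson \cite{AFJ} obtained the factor in \eqref{zhang} with step-sizes of order $1/(Lm^2)$. Vanli, G\"urb\"uzbalaban and Ozdaglar \cite{VGO} obtained the complexity $O(\eta m\log(1/\varepsilon))$, where $\eta=L/\beta$; see \cite{ZHM} for a recent short analysis when $h=0$. Under growth conditions, work \cite{ZDGP} extends \eqref{zhang} to Bregman distances, and its step-size bound is again $\alpha_0$ in the Euclidean case. The strongest result that we know under quadratic growth is due to Feyzmahdavian and Johansson \cite{FJ}. They allow step-sizes of order $1/(Lm)$ and prove the complexity $O(\eta m\log(1/\varepsilon))$. Linear dependence on the delay is unavoidable already for quadratics \cite{ASS}. These results settle the order of the complexity. They do not decide for which step-sizes \eqref{zhang}, or its factor, remains true.

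Our main example prescribes a trajectory and then fits a convex function to it, in the manner of \cite{THG,GDT}. The trajectory contracts and rotates by a fixed amount at each step after a short initial phase. Pokutta and Stellato \cite{PS} use trajectories of this type for Nesterov's method. One step of our upper bound, inequality \eqref{winA}, is a discrete form of the known fact that the velocity of a convex gradient flow has half a derivative in time, in a Besov sense; see Savar\'e \cite{S}.

\subsection{Main contribution}
We work under the assumptions of \cite{Z}, with $\beta\le L$, and take worst cases over all dimensions and all admissible delays. The largest interval of step-sizes $(0,\bar\alpha)$ on which a guarantee holds is then as follows, up to absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Guarantee & Condition on $\Phi$ & Order of $\bar\alpha$\\ \hline
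inequality \eqref{zhang} & quadratic growth & $1/(Lm^2)$\\
\eqref{zhang} with a constant prefactor & quadratic growth & $1/(Lm+\sqrt{L\beta}\,m^{3/2})$\\
\eqref{zhang} with a constant prefactor & strong convexity & $1/(Lm)$\\ \hline
\end{tabular}
\end{center}
The first line says that the step-size restriction of \cite{Z} has the optimal order. The second line is our main result. Its positive half enlarges the range of \cite{Z,ZDGP} by a factor of order $\min\{m,\sqrt{\eta m}\}$, at the price of the prefactor $12$. Its negative half excludes every prefactor, even one that depends on the problem. The third line is an easy complement. It shows that quadratic growth and strong convexity respond differently to delays when $m\gg\eta$. For the cyclic order $m=N$, so this is the regime of many components and moderate conditioning.

\section{Assumptions}
We fix $0<\beta\le L$ and an integer $m=\tau+1\ge1$, and use the assumptions of \cite{Z}.
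\begin{itemize}
\item[A1.] Each $f_n:\RR^d\to\RR$ is convex, $\nabla f_n$ is $L_n$-Lipschitz with $L_n>0$, and $\sum_nL_n=L$.
\item[A2.] The function $h$ is proper, closed and convex, and has a subgradient at each point of its domain.
\item[A3.] All delays $\tau_k^n$ belong to $\{0,\dots,m-1\}$.
\item[A4.] The set $\cX$ of minimizers is nonempty, and $\Phi(x)-\Phi^*\ge\frac\beta2d^2(x,\cX)$ for all $x$, where $\Phi^*=\min\Phi$.
\end{itemize}
An \emph{instance} consists of a problem and delays satisfying A1--A4, with any finite $d$ and $N$, together with a point $x_0\in\operatorname{dom}h$. As usual, $x_k=x_0$ for $k<0$. The \emph{cyclic order} is the case where $N=m$ and $k-\tau_k^n$ is the largest integer $j\le k$ with $j\equiv n\pmod m$. We use the dimensionless quantities
$$s=\alpha\beta,\qquad \ell=\alpha L,\qquad \ell_n=\alpha L_n,\qquad \chi=\ell s^2m^3=\alpha^3L\beta^2m^3.$$

Two normalizations will be convenient. First, replacing $(f_n,h,\alpha)$ by $(\alpha f_n,\alpha h,1)$ preserves the iterates and multiplies $\Psi$ by $\alpha$. The constants $L_n,L,\beta$ become $\ell_n,\ell,s$. The Bregman distances $D_n(x,y)=f_n(x)-f_n(y)-\ip{\nabla f_n(y)}{x-y}$ then satisfy the standard bounds
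\begin{equation}\label{breg}
\frac1{2\ell_n}\|\nabla f_n(x)-\nabla f_n(y)\|^2\le D_n(x,y)\le\frac{\ell_n}2\|x-y\|^2.
\end{equation}
Second, fix $z\in\cX$, replace $f_n$ by $D_n(\cdot,z)$, and replace $h$ by $h-h(z)+\ip{\nabla F(z)}{\cdot-z}$. This preserves the iterates and changes $\Phi$ into $\Phi-\Phi^*$. The new functions are nonnegative, because $-\nabla F(z)\in\partial h(z)$. Hence $h$, $f_n$ and $\nabla f_n$ all vanish on $\cX$. We call the resulting instance \emph{normalized}.

\section{Main results}
We begin with two lemmas. The first builds a regularizer from a prescribed trajectory, in such a way that the sum $F+h$ has the required growth.

\begin{lemma}\label{interp}
Let $F$ be a positive semidefinite quadratic form on $\RR^d$, let $s>0$, and put $\psi(x)=\frac s2\|x\|^2-F(x)$. Suppose that the triples $(x_k,\xi_k,h_k)\in\RR^d\times\RR^d\times\RR$, $k\ge1$, tend to zero and satisfy
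\begin{equation}\label{data}
h_k\ge h_j+\ip{\xi_j}{x_k-x_j},\qquad h_k\ge\psi(x_k),\qquad\psi(x_j-x_k)\ge0
\end{equation}
for all $j,k\ge1$. Then there is a convex $h:\RR^d\to\RR$ with $h(0)=0$, $h(x_k)=h_k$ and $\xi_k\in\partial h(x_k)$ for all $k$, such that $F+h\ge\frac s2\|\cdot\|^2$.
\end{lemma}

The second lemma bounds the accumulated effect of the delays. For a normalized instance, write $\Phi_k=\Phi(x_k)$, $h_k=h(x_k)$ and $d_k=d(x_k,\cX)$. For $k\ge1$, let $y_k^n=x_{k-1-\tau_{k-1}^n}$ be the points used to compute $x_k$, and put
$$v_k=x_{k-1}-x_k,\qquad p_k=g_{k-1},\qquad q_k=\nabla F(x_k),\qquad \xi_k=v_k-p_k\in\partial h(x_k),$$
$$E_k=\sum_nD_n(x_k,y_k^n),\qquad P_k=\sum_n\frac{\|\nabla f_n(y_k^n)\|^2}{2\ell_n},\qquad R_k=\sum_{r=k+1}^{k+2m}\|v_r-\xi_k\|^2.$$
Here $E_k$ is the delay error, and $R_k$ measures how far the next $2m$ steps are from uniform straight motion.

\begin{lemma}\label{key}
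Consider a normalized instance with $\ell m\le1/100$. Let $K\ge1$, $1\le w\le e^s$ and $\omega_k=w^{\min\{k,K\}}$. Write $[a]=\sum_{k\ge1}\omega_ka_k$ for a sequence $(a_k)$, and put $R=\sum_{t>m}\omega_tR_t$. Then
\begin{equation}\label{keyineq}
[E]+\ell mR\le2d_0^2+\tfrac12[P]+500\chi[\Phi],
\end{equation}
and all these sums are finite.
\end{lemma}

Our first theorem concerns inequality \eqref{zhang} exactly as it stands.

\begin{theorem}\label{planar}
In each of the following cases, there is an instance with $d\le2$ and $N=1$ such that $\Psi(x_m)>(1+\alpha\beta)^{-m}\Psi(x_0)$:
$$\text{\rm(i) }\ \alpha\ge\frac2{Lm};\qquad
\text{\rm(ii) }\ L\ge3\beta\ \text{ and }\ \alpha\ge\frac8{(L-2\beta)m^2};\qquad
\text{\rm(iii) }\ \frac{24}{\beta m^2}<\alpha\le\frac1{2\beta m}.$$
In particular, for all $L\ge\beta$ and $m\ge1$, inequality \eqref{zhang} fails for some $\alpha\le100/(Lm^2)$.
\end{theorem}

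The failure in cases (ii) and (iii) could be transient. The next two theorems describe the long-run behavior.

\begin{theorem}\label{lower}
Suppose that $m\ge3$ and $\alpha\le2/(Lm)$, and put $\sigma=\alpha\beta(1-\chi/5000)$. There is an instance with the cyclic order, quadratic components, $L_n=L/m$, a finite-valued $h$ and $\cX=\{0\}$, on which $\Phi(x_k)-\Phi^*$, $\|x_k\|^2$ and $\Psi(x_k)$ are, for $k\ge2$, positive constant multiples of
$$\Big(\frac{2-\sigma}{2+\sigma}\Big)^k.$$
\end{theorem}

\begin{theorem}\label{upper}
Suppose that $\alpha\le1/(100Lm)$, and put $\gamma=\arsinh\big(\alpha\beta(1-500\chi)\big)$. Then every instance satisfies
$$\Psi(x_k)\le12\,e^{-\gamma k}\,\Psi(x_0)\quad\text{for all }k\ge0.$$
\end{theorem}

Define the worst-case exponent $\gamma^*$ by letting $e^{-\gamma^*}$ be the supremum of $\limsup_k\Psi(x_k)^{1/k}$ over all instances.

\begin{corollary}\label{cor}
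Let $0<\beta\le L$ and $m\ge1$.
\begin{itemize}
\item[\rm(a)] If $\displaystyle\alpha\le\min\Big\{\frac1{100Lm},\frac1{32\sqrt{L\beta}\,m^{3/2}}\Big\}$, then $\Psi(x_k)\le12(1+\alpha\beta)^{-k}\Psi(x_0)$ for every instance and every $k\ge0$.
\item[\rm(b)] If $\displaystyle\alpha\ge\min\Big\{\frac2{Lm},\frac{50}{\sqrt{L\beta}\,m^{3/2}}\Big\}$, then $\limsup_k\Psi(x_k)^{1/k}>(1+\alpha\beta)^{-1}$ for some instance.
\item[\rm(c)] If $1000/m^3\le\alpha L\le1/(100m)$, then $10^{-4}\chi\le1-\gamma^*/(\alpha\beta)\le501\chi$.
\end{itemize}
\end{corollary}

For comparison, we record what happens under strong convexity.

\begin{proposition}\label{strong}
If $\Phi$ is $\beta$-strongly convex and $\alpha\le1/(100Lm)$, then $\Psi(x_k)\le C(1+\alpha\beta)^{-k}\Psi(x_0)$ for all $k$, where $C$ depends only on $\alpha\beta$. If $\alpha\ge2/(Lm)$, the method fails to converge on some $\beta$-strongly convex instance.
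\end{proposition}

We add three remarks.
\begin{itemize}
\item The ratio of the step-size in Theorem \ref{planar}(ii) to $\alpha_0$ tends to $8$ as $\eta\to\infty$, uniformly in $m$. For ill-conditioned problems, the range of \eqref{zhang} can therefore be enlarged at most about eightfold.
\item In the example of Theorem \ref{lower}, every gradient that the method evaluates is zero. The trajectory bends between two evaluations of a component, and it returns to the kernel of that component just in time for the next one. Thus $F$ contributes to the growth constant but never to a step. Theorem \ref{upper} shows that, in its range of step-sizes, no other mechanism causes a loss of larger order.
\item The loss is a correction to the exponent, since $\chi=(\alpha Lm)^3/\eta^2$. It does not affect the order of complexity found in \cite{FJ}. We have not optimized the absolute constants, and we give no explicit bound on the dimension in Theorem \ref{lower}.
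\end{itemize}

\section{Proofs}
All instances in this section are normalized. Thus the step-size is $1$, the constants are $\ell\ge s$, and $\Psi=\Phi+\frac12d^2(\cdot,\cX)$.

\subsection{Proof of Lemma \ref{interp}}
Adjoin the triple $(x_\infty,\xi_\infty,h_\infty)=(0,0,0)$. By continuity, \eqref{data} still holds. Let $B$ bound all $\|\xi_k\|$ and $\|\nabla\psi(x_k)\|$, and define
$$h(x)=\inf\Big\{\sum_k\theta_kh_k+B\|y\|+\frac s2\|y\|^2:\ x=\sum_k\theta_kx_k+y\Big\},$$
where $\theta$ ranges over finitely supported probability vectors. This function is convex and never equals $+\infty$. The first condition in \eqref{data} gives $h(x)\ge h_j+\ip{\xi_j}{x-x_j}$ for all $x$ and $j$, and clearly $h(x_j)\le h_j$. Hence $h$ is finite and has the required values and subgradients.

Put $\bar x=\sum_k\theta_kx_k$. Since $\psi$ is a quadratic form,
$$\sum_k\theta_kh_k\ge\sum_k\theta_k\psi(x_k)=\psi(\bar x)+\frac12\sum_{j,k}\theta_j\theta_k\psi(x_j-x_k)\ge\psi(\bar x).$$
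Moreover, $\psi(\bar x+y)=\psi(\bar x)+\ip{\nabla\psi(\bar x)}y+\psi(y)\le\psi(\bar x)+B\|y\|+\frac s2\|y\|^2$. Therefore $h\ge\psi$. \qed

\subsection{Proof of Lemma \ref{key}}
The proof has three parts. The first collects one-step estimates of the kind used in \cite{AFJ,Z}. The second compares the trajectory with a straight line over $2m$ steps, and the third sums these comparisons.

\textbf{Part 1.} By \eqref{breg} and the Cauchy--Schwarz inequality,
\begin{equation}\label{pq}
\|p_k\|^2\le2\ell P_k,\qquad\|q_k-p_k\|^2\le2\ell E_k\le\ell^2m\sum_{j=k-m+1}^k\|v_j\|^2,
\end{equation}
where $v_j=0$ for $j\le0$. In particular, $\|q_k\|^2\le4\ell(P_k+E_k)$. For $z\in\cX$ we have $\ip{\xi_k}{x_k-z}\ge h_k$ and
$$\ip{\nabla f_n(y_k^n)}{x_k-z}=f_n(x_k)-D_n(x_k,y_k^n)+D_n(z,y_k^n).$$
Also $\sum_nD_n(z,y_k^n)\ge P_k$ by \eqref{breg}. Expanding $\|x_k-z+v_k\|^2$ now gives
\begin{equation}\label{basic}
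\tfrac12\|x_k-z\|^2+\Phi_k+\tfrac12\|v_k\|^2+P_k\le\tfrac12\|x_{k-1}-z\|^2+E_k.
\end{equation}
The subgradient inequalities $h_{k-1}-h_k\ge\ip{\xi_k}{\xi_k+p_k}$ and $\Phi_{k-1}-\Phi_k\ge\ip{v_k+q_k-p_k}{v_k}$ give
\begin{align}
\|\xi_k\|^2&\le2(h_{k-1}-h_k)+2\ell P_k,\label{hdesc}\\
\|v_k\|^2&\le2(\Phi_{k-1}-\Phi_k)+\|q_k-p_k\|^2.\label{desc}
\end{align}
Summing \eqref{desc} and using \eqref{pq}, we get $(1-\ell^2m^2)\sum_k\|v_k\|^2\le2\Phi_0$. By \eqref{pq} and \eqref{basic}, the sequences $E_k$, $P_k$, $\Phi_k$, $\|q_k\|^2$, $\|\xi_k\|^2$ and $R_k$ are then summable. The weights $\omega_k$ are bounded, so all series below converge absolutely.

Next we bound the first $3m$ steps. Let $z$ be the projection of $x_0$ onto $\cX$, and let $B=\max_{0\le j\le3m}\|x_j-z\|^2$. Then $E_k\le2\ell B$ for $k\le3m$, and \eqref{basic} gives $B\le d_0^2+12\ell mB$. Since $\ell m\le0.01$, this bound and \eqref{basic} yield
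\begin{equation}\label{start}
\sum_{k=1}^{3m}E_k\le0.07d_0^2,\qquad\sum_{k=1}^{3m}\Phi_k\le0.57d_0^2.
\end{equation}

\textbf{Part 2.} Put $M=2m$, fix $t\ge1$, and let $k=t+M$. Sums over $r$ run from $t+1$ to $k$. We claim that
\begin{align}
R_t&\le\sum_r\big(\|\xi_t\|^2-\|\xi_r\|^2+2\ell P_r\big),\label{winA}\\
E_k&\le\sum_r\big(\ip{q_t}{\xi_t}-\ip{q_r}{\xi_r}+\tfrac\ell2E_r\big)+\|q_t\|\sqrt{MR_t}+\ell mR_t,\label{winB}\\
\Phi_{k-1}-\Phi_k&\le\tfrac12\|v_{k-1}\|^2+\tfrac12\|v_k\|^2+\tfrac12\ell mR_t.\label{winC}
\end{align}

Convexity of $h$ gives $\sum_r\ip{\xi_r}{v_r}\le h_t-h_k\le\sum_r\ip{\xi_t}{v_r}$. So \eqref{winA} follows by summing the identity
$$\|v_r-\xi_t\|^2=\|p_r\|^2+\|\xi_t\|^2-\|\xi_r\|^2-2\ip{\xi_t-\xi_r}{v_r}.$$

For the other two claims, note that
\begin{equation}\label{zerosum}
\Big\|\sum_rc_rv_r\Big\|^2\le R_t\sum_rc_r^2\qquad\text{whenever }\sum_rc_r=0.
\end{equation}
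Fix $n$ and write $y_k^n=x_j$, with $k-m\le j<k$. Let $\theta=(k-j)/(j-t)\in(0,1]$ and $u=x_k-x_j-\theta(x_j-x_t)$. By \eqref{zerosum}, $\|u\|^2\le(k-j)(1+\theta)R_t\le2mR_t$. Put $G=\nabla f_n(x_j)-\nabla f_n(x_t)$, so that $\ip G{x_j-x_t}\ge0$. The three-point identity gives
$$D_n(x_k,x_t)-D_n(x_k,x_j)=D_n(x_j,x_t)+\ip G{x_k-x_j}\ge\frac{\|G\|^2}{2\ell_n}+\ip Gu\ge-\ell_nmR_t.$$
This replaces the individual delays by the common lag $M$. Summing over $n$ and using the convexity of $F$, we obtain
$$E_k-\ell mR_t\le F(x_k)-F(x_t)-\ip{q_t}{x_k-x_t}\le\sum_r\ip{q_t-q_r}{v_r}.$$
Now
$$\ip{q_t-q_r}{v_r}=\ip{q_t}{\xi_t}-\ip{q_r}{\xi_r}+\ip{q_t}{v_r-\xi_t}-\ip{q_r}{p_r},$$
and $-\ip{q_r}{p_r}\le\frac14\|q_r-p_r\|^2\le\frac\ell2E_r$. This proves \eqref{winB}.

Finally, $\Phi_{k-1}-\Phi_k\le\ip{v_{k-1}+q_{k-1}-p_{k-1}}{v_k}$. Fix $n$ and write $y_{k-1}^n=x_{k-1-i}$, with $1\le i\le m$. Let $\bar v$ be the mean of $v_{k-i},\dots,v_{k-1}$, and now put $G=\nabla f_n(x_{k-1})-\nabla f_n(y_{k-1}^n)$. Cocoercivity gives $\ip G{\bar v}\le-\|G\|^2/(i\ell_n)$. Together with \eqref{zerosum}, this yields
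$$\ip G{v_k}\le\frac{i\ell_n}4\|v_k-\bar v\|^2\le\frac{(i+1)\ell_n}4R_t\le\frac{\ell_nm}2R_t.$$
Summing over $n$ proves \eqref{winC}.

\textbf{Part 3.} Since $sm\le0.01$, we have $\omega_k\le1.04$ for $k\le3m$, and
$$\omega_{t+M}\le1.021\,\omega_t,\qquad\omega_{t+1}-\omega_t\le1.01s\,\omega_t,\qquad0\le\omega_t-\omega_{t-j}\le sj\,\omega_t\quad(0\le j\le t).$$
Put $\mu_t=M+sM^2$ for $t\le3m$ and $\mu_t=sM^2$ for $t>3m$. This sequence is nonincreasing and at most $1.02M$. For an absolutely summable sequence $(a_t)$,
\begin{equation}\label{tele}
\sum_{t>m}\omega_t\sum_{j=1}^M(a_t-a_{t+j})=\sum_{j=1}^M\Big(\sum_{t=m+1}^{m+j}\omega_ta_t+\sum_{t>m+j}(\omega_t-\omega_{t-j})a_t\Big)\le\sum_{t>m}\omega_t\mu_t|a_t|.
\end{equation}
Let $X=\sum_{t>m}\omega_t\mu_t\|\xi_t\|^2$. By \eqref{hdesc}, summation by parts and $0\le h_t\le\Phi_t$,
$$X\le4.25\,mh_m+2.02s\sum_{t>m}\omega_t\mu_t\Phi_t+4.08\,\ell m[P].$$
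Inequality \eqref{hdesc} also gives $h_m\le h_j+\ell[P]$ for $1\le j\le m$. Hence $mh_m\le0.57d_0^2+\ell m[P]$ by \eqref{start}. The middle term above is at most $0.03d_0^2+8.1s^2m^2[\Phi]$, again by \eqref{start}. Furthermore, \eqref{winA} and \eqref{tele} give $R\le X+4\ell m[P]$. Consequently,
$$\max\{X,R\}\le Y\triangleq2.5d_0^2+8.1s^2m^2[\Phi]+13\ell m[P].$$

Let $Q=[\|q\|^2]$, so that $MQ\le8\ell m([P]+[E])$. We sum \eqref{winB}, apply \eqref{tele} to $a_t=\ip{q_t}{\xi_t}$, and use the Cauchy--Schwarz and Young inequalities:
\begin{align*}
\sum_{t>m}\omega_tE_{t+M}&\le\sqrt{1.02MQX}+\ell m[E]+\sqrt{MQR}+\ell mR\\
&\le2.01\sqrt{8\ell mY([P]+[E])}+0.01[E]+\ell mY\\
&\le0.2[P]+0.21[E]+42\ell mY.
\end{align*}
By \eqref{start}, $[E]\le0.073d_0^2+1.021\sum_{t>m}\omega_tE_{t+M}$. Solving for $[E]$ and adding $\ell mR\le\ell mY$, we obtain
$$[E]+\ell mR\le0.1d_0^2+0.27[P]+56\ell mY.$$
Substituting $Y$ and using $\ell m\le0.01$ gives \eqref{keyineq}. \qed

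\subsection{Proof of Theorem \ref{planar}}
We take $N=1$ and $\tau_k^1=k\bmod m$.

In case (i), let $d=1$, $F(x)=\frac\ell2x^2$, $h=0$ and $x_0=1$. Then
\begin{equation}\label{scalar}
x_{jm}=(1-\ell m)^j,\qquad\text{so}\qquad\Psi(x_{jm})\ge\Psi(x_0)>0\quad\text{for all }j.
\end{equation}

For the other cases, we choose numbers $a>0$ and $c>a^2$ with $a\ge mc$. Put $b=\sqrt{c-a^2}$, $\xi=(a,-b)$ and $x(t)=(1,0)-t\xi$. Let $h$ equal $\ip\xi\cdot$ on the triangle with vertices $0$, $x(0)$, $x(m)$, and $+\infty$ elsewhere. Let $F$ be $\ell/2$ times the square of the second coordinate. For $0\le t\le m$,
$$G(t)\triangleq\Phi(x(t))-\frac s2\|x(t)\|^2=\Big(a-\frac s2\Big)-t(c-sa)+\frac{t^2}2(\ell b^2-sc).$$
Since $h(x(t))=a-tc\ge0$, we have $\Phi(\theta x(t))\ge\theta^2\Phi(x(t))$ for $0\le\theta\le1$. So A4 holds with $\cX=\{0\}$ as soon as $G\ge0$ on $[0,m]$.

Start from $x_0=x(0)$. Then $g_k=0$ for $k<m$, and hence $x_k=x(k)$ for $k\le m$. As $\Psi(x(t))=\frac{1+s}2\|x(t)\|^2+G(t)$, it suffices to check that
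\begin{equation}\label{need}
G\ge0\text{ on }[0,m],\qquad G(m)\ge G(0),\qquad\|x(m)\|^2=1-2ma+m^2c>(1+s)^{-m}.
\end{equation}

In case (ii), we may assume $\ell m<2$ by case (i). Then $m\ge5$ and $sm<2/3$, so $s(m+2)<1$. Choose
$$a=\frac s2+\frac{s^2}4,\qquad c=sa+\frac{s^2}m.$$
We have $a-mc=a(1-ms)-s^2\ge0$ and $c-2a^2=s^2(\frac1m-\frac s4-\frac{s^2}8)\ge0$. Thus $b^2\ge c/2\ge s^2/4$, and $\ell b^2-sc\ge(\ell-2s)b^2\ge2s^2/m^2$. It follows that $G(t)\ge\frac{s^2}4(1-2t/m)^2$, with equality at $t=0$. Finally,
$$\|x(m)\|^2=1-ms+\frac{m(m+1)}2s^2+\frac{m^2s^3}4>(1+s)^{-m}$$
by Taylor's formula. This proves \eqref{need}.

In case (iii), put $u=ms\le1/2$ and choose $a=s/2$ and $c=s^2/2-ms^3/8$. Then $c>a^2$, $a\ge mc$ and $\ell b^2-sc\ge-s^3/4$. Hence $G(t)\ge s^3t(m-t)/8$, and $G(0)=0$. Using Taylor's formula, $m^2s>24$ and $\log(1+s)\ge s-s^2/2$, we get
$$\|x(m)\|^2=1-u+\frac{u^2}2-\frac{u^3}8\ge e^{-u}+\frac{u^3}{48}>e^{-u}+\frac{us}2\ge(1+s)^{-m}.$$

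It remains to prove the last assertion. If $L\ge3\beta$, use (ii) with $\alpha=24/(Lm^2)$. If $L<3\beta$ and $m\ge50$, use (iii) with $\alpha=25/(\beta m^2)$. If $m<50$, use (i) with $\alpha=2/(Lm)$. \qed

\subsection{Proof of Theorem \ref{lower}}
We first construct the trajectory and the components, then pass to finite dimension, and finally arrange the initialization. Put
$$\rho=\frac{2-\sigma}{2+\sigma},\qquad a=\sqrt\rho,\qquad\Lambda=\rho^{-(m-1)/2},\qquad\varepsilon=\frac{\ell s^3m^3}{4000}.$$
From $sm\le\ell m\le2$ we get $\chi\le8$, $\sigma\le2/3$ and $\rho^{-1}\le1+2/(m-1)$. Hence
\begin{equation}\label{params}
0.998s\le\sigma\le s<\sigma+\varepsilon,\qquad\Lambda\le e,\qquad1-a\ge\frac{1-\rho}2=\frac\sigma{2+\sigma}\ge\frac s3.
\end{equation}

\textbf{Part 1.} Define $\phi_j=\binom{j+1}2\binom{m-j}2$ for $0\le j\le m-1$, and $\phi_j=0$ for all other integers $j$. This sequence is supported on $\{1,\dots,m-2\}$ and is symmetric about $(m-1)/2$. Its second difference $c_j=\phi_{j-1}-2\phi_j+\phi_{j+1}$ is supported on $\{0,\dots,m-1\}$. Summation by parts gives
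\begin{equation}\label{green}
\sum_ic_i(i-j)_+=\phi_j\qquad(j\in\ZZ).
\end{equation}
On $\{-1,\dots,m\}$, $\phi$ agrees with a quartic polynomial with leading coefficient $1/4$. Its central fourth difference therefore equals $6$ on its support. Consequently, $\|c\|^2=6\sum_j\phi_j=6\binom{m+2}5$. Since $\|\phi\|^2\ge(\sum_j\phi_j)^2/(m-2)$, we obtain
\begin{equation}\label{filter}
\frac{\|\phi\|^2}{\|c\|^2}\ge\frac{(m+2)(m+1)m(m-1)}{720}\ge\frac{m^4}{720},\qquad
\sum_j(\phi_{j+1}-\phi_j)^2\le\|\phi\|\|c\|\le\frac{27}{m^2}\|\phi\|^2.
\end{equation}

Let $D$ be either a positive multiple of $m$ or $\infty$. For finite $D$, let $\mathbf e_i$ be the standard basis of $\RR^D$, with $i\in\ZZ$ read modulo $D$. For $D=\infty$, let $(\mathbf e_i)_{i\in\ZZ}$ be an orthonormal basis of a Hilbert space. Define
$$z_k=\sum_{i>k}(i-k)a^i\mathbf e_i\quad(k\in\ZZ),\qquad\nu_t=\sum_{i=0}^{m-1}c_ia^{-i}\mathbf e_{t+i},\qquad f_n(x)=\frac\lambda2\sum_{t\equiv n\ (\mathrm{mod}\ m)}\ip{\nu_t}x^2.$$
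Here $n=1,\dots,m$, the index $t$ runs over the residues modulo $D$ (over $\ZZ$ if $D=\infty$), and $\lambda>0$ is chosen below, independently of $D$. For $D=\infty$, the sequence $z_k$ is an orbit of soft thresholding with thresholds $a^i$.

The shift $U\mathbf e_i=\mathbf e_{i+1}$ is orthogonal and preserves $F=\sum_nf_n$, and $z_{k+1}=aUz_k$. For $D=\infty$, identity \eqref{green} gives $\ip{\nu_t}{z_k}=a^t\phi_{k-t}$. For finite $D$, the inner product is the sum of these numbers over the residue class of $t$. As $\phi$ vanishes at all multiples of $m$, in both cases
\begin{equation}\label{blind}
\nabla f_n(z_k)=0\qquad\text{whenever }k\equiv n\pmod m.
\end{equation}

Take $D=\infty$ for the moment, and put $b=z_{-1}-z_0=\sum_{i\ge0}a^i\mathbf e_i$. Then
\begin{equation}\label{geom}
Z\triangleq\|z_0\|^2=\frac{\rho(1+\rho)}{(1-\rho)^3}\le\frac2{\sigma^3},\qquad
\ip b{z_k}=\sum_{i\ge0}(i-k)_+\rho^i\le\frac{\rho^{k+1}}{(1-\rho)^2}=\rho^k\frac{\sigma Z}2,
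\end{equation}
and the last inequality is an equality for $k\ge0$. Choose $\lambda$ so that
\begin{equation}\label{value}
2F(z_0)=\lambda\sum_j\rho^{-j}\phi_j^2=\varepsilon Z.
\end{equation}
By the symmetry of $\phi$, the sum is at least $\Lambda\|\phi\|^2$. Hence $\lambda\Lambda^2\|\phi\|^2\le e\varepsilon Z$. By \eqref{filter} and \eqref{params},
\begin{equation}\label{incr}
2F(z_0-z_1)=\lambda\sum_j\rho^{-j}(\phi_{j+1}-\phi_j)^2\le\frac{27e\varepsilon Z}{m^2}\le0.04s^3Z<s(1-a)^2Z.
\end{equation}
For every $D$, the vectors $\nu_t$ that occur in one component have disjoint supports. So the Lipschitz constant of $\nabla f_n$ is
$$\lambda\|\nu_0\|^2\le\lambda\Lambda^2\|c\|^2\le\frac{720e\varepsilon Z}{m^4}\le\frac{1440e}{4000\cdot0.998^3}\cdot\frac\ell m\le\frac\ell m.$$

\textbf{Part 2.} We add one coordinate, on which the $f_n$ do not depend. For $\delta>0$, put
$$u_k=(z_k,\delta a^k),\qquad\mu=a^{-1}-1,\qquad H=\tfrac12(\sigma Z+\mu\delta^2),$$
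where $Z$ keeps its value from \eqref{geom}. We claim that, for some $\delta>0$ and some finite $D$,
\begin{gather}
H+F(u_0)>\frac s2\|u_0\|^2,\qquad F(u_0-u_1)<\frac s2(1-a)^2\|u_0\|^2,\label{foldA}\\
\rho^kH\ge H+\ip{u_{-1}-u_0}{u_k-u_0}\qquad(k\in\ZZ).\label{foldB}
\end{gather}
For $D=\infty$ and $\delta=0$, the inequalities \eqref{foldA} follow from \eqref{params}, \eqref{value} and \eqref{incr}. Fix $\delta>0$ so small that they persist. The coefficients of each $z_k$ are absolutely summable. Hence, as $D\to\infty$, each $\ip{z_j}{z_k}$ tends to its value for $D=\infty$. The numbers $F(z_0)$ and $F(z_0-z_1)$ do not depend on $D$. So \eqref{foldA} holds for all large $D$.

For $D=\infty$, \eqref{geom} shows that \eqref{foldB} holds with a margin of at least $\frac12\mu\delta^2(a^k-1)^2$. The only term that depends on $D$ is $\ip b{z_k}-\ip b{z_0}$, where again $b=z_{-1}-z_0$. We have $|\ip b{z_k}|\le Ca^k$ with $C$ independent of $k$ and $D$. Moreover,
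$$\lim_{|k|\to\infty}\frac{a^k}{(a^k-1)^2}=0,\qquad\inf_{k\ne0}(a^k-1)^2>0.$$
Therefore the change in this term, divided by $(a^k-1)^2$, tends to zero uniformly in $k\ne0$ as $D\to\infty$. The case $k=0$ is trivial, and the claim follows.

Fix such $\delta$ and $D$. By shift invariance, for all integers $j,k$,
\begin{equation}\label{allpairs}
\rho^kH\ge\rho^jH+\ip{u_{j-1}-u_j}{u_k-u_j},\qquad\rho^kH+F(u_k)\ge\frac s2\|u_k\|^2.
\end{equation}
Since $\sqrt F$ is a seminorm, \eqref{foldA} also gives, for $j<k$,
\begin{equation}\label{chord}
\sqrt{F(u_j-u_k)}\le\sqrt{s/2}\,\sum_{i=j}^{k-1}\big(\|u_i\|-\|u_{i+1}\|\big)\le\sqrt{s/2}\,\|u_j-u_k\|.
\end{equation}

\textbf{Part 3.} The initial gradients are all evaluated at $x_0$, so we need a starting point at which they all vanish. Add one more coordinate on which the $f_n$ do not depend. For $T>0$, define
$$x_0=(0,3T),\qquad x_1=(u_1,T),\qquad x_k=(u_k,0)\quad(k\ge2).$$
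Put $\xi_k=x_{k-1}-x_k$ for $k\ge1$, $h_1=\frac32T^2$, and $h_k=\rho^kH$ for $k\ge2$.

We check \eqref{data}. Its third condition follows from \eqref{chord}. For $j,k\ge2$, its first two conditions are \eqref{allpairs}. For $j=1$ and $k\ge2$, the right side of the first condition is $-\frac12T^2+O(1)$. For $k=1$ and $j\ge2$, it is at most $T^2+O(1)$. Also $\psi(x_1)\le\frac s2T^2+O(1)$. The $O(1)$ terms are bounded uniformly in $T$ and in the indices, so \eqref{data} holds for large $T$.

Lemma \ref{interp} now provides a function $h$ on $\RR^{D+2}$ for which A2 and A4 hold with $\cX=\{0\}$. Run the PIAG method from $x_0$ in the cyclic order. We have $\nabla f_n(x_0)=0$ for every $n$. By induction, \eqref{blind} shows that $g_k=0$, and the inclusion $x_k-x_{k+1}\in\partial h(x_{k+1})$ shows that the next iterate is $x_{k+1}$. For $k\ge2$, we conclude that $\|x_k\|^2=\rho^k\|u_0\|^2$ and $\Phi(x_k)=\rho^k(H+F(u_0))$. \qed

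\subsection{Proof of Theorem \ref{upper}}
Let $\zeta=500\chi\le0.0005$ and $w=e^\gamma\in(1,e^s]$. Fix $K\ge1$, use the notation of Lemma \ref{key}, and put
$$S=\sum_{k=1}^{K-1}w^k\Phi_k,\qquad V=\sum_{k=1}^Kw^k\|v_k\|^2.$$
Taking $z$ in \eqref{basic} to be the projection of $x_{k-1}$ onto $\cX$ gives
$$\tfrac12d_k^2+\Phi_k+\tfrac12\|v_k\|^2+P_k\le\tfrac12d_{k-1}^2+E_k.$$
Multiply this by $\omega_k$ for $k\le K$ and by $\omega_k/2$ for $k>K$, and sum. The result implies
$$\frac{w^K}4d_K^2+S+w^K\Phi_K+\frac{w^K}2\sum_{k>K}\Phi_k+\frac V2+\frac{[P]}2\le\frac w2d_0^2+\frac{w-1}2\sum_{k=1}^{K-1}w^kd_k^2+[E].$$
Now apply \eqref{keyineq} and A4, and drop the terms with $k>K$, whose coefficient $\frac12-\zeta$ is positive. We obtain
\begin{equation}\label{sumA}
\frac{w^K}4d_K^2+(1-\zeta)(S+w^K\Phi_K)+\frac V2+\ell mR\le2.51d_0^2+\frac{w-1}sS.
\end{equation}

Next we bound $V$ from below. We have
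$$(w-1)S-w^K\Phi_K\le\sum_{k=2}^Kw^k(\Phi_{k-1}-\Phi_k)\le0.6d_0^2+\frac{w+1}2V+\ell mR,$$
where we used \eqref{start} for $k\le3m$ and \eqref{winC} for $k>3m$. Divide by $w+1\ge2$ and add the result to \eqref{sumA}:
$$\frac{w^K}4d_K^2+\Big(\frac12-\zeta\Big)w^K\Phi_K+\Big(\frac{2w}{w+1}-\zeta-\frac{w-1}s\Big)S\le2.81d_0^2.$$
The equation $\sinh\gamma=s(1-\zeta)$ says that $\frac{w-1}s=\frac{2w}{w+1}(1-\zeta)$. Hence the coefficient of $S$ is nonnegative. It follows that $0.49\,w^K\Psi(x_K)\le2.81d_0^2\le5.62\,\Psi(x_0)$, which proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor}}
(a) Here $s\le0.01$ and $\ell sm^3\le1/1024$, so $500\chi\le s/(2+2s)$. Since
$$\sinh\log(1+s)=s\Big(1-\frac s{2+2s}\Big),$$
the exponent in Theorem \ref{upper} satisfies $\gamma\ge\log(1+s)$.

(b) If $\ell m\ge2$, use \eqref{scalar}. Otherwise $2500\le\ell sm^3<4m$, so Theorem \ref{lower} applies. Moreover, $\sigma\le s(1-s/2)<2s/(2+s)$, which gives $(2-\sigma)/(2+\sigma)>1/(1+s)$.

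(c) The hypothesis implies $m\ge3$ and $s\le0.01$. Theorems \ref{lower} and \ref{upper} give
$$s(1-500\chi)-\frac{s^3}6\le\gamma\le\gamma^*\le\log\frac{2+\sigma}{2-\sigma}\le s\Big(1-\frac\chi{5000}\Big)+\frac{s^3}{10}.$$
The claim follows because $s^2\le\chi/1000$. \qed

\subsection{Proof of Proposition \ref{strong}}
The second assertion is \eqref{scalar}. For the first, use the weights of Lemma \ref{key} with $w=1+s$, and put $A=[\|q-p\|^2]$. By \eqref{pq}, $A\le[\|v\|^2]/9000$. By \eqref{desc}, $[\|v\|^2]\le2w\Phi_0+2s[\Phi]+A$. Together these give $A\le\frac14(\Phi_0+s[\Phi])$.

Let $z$ be the minimizer. Strong convexity gives $\ip{v_k+q_k-p_k}{x_k-z}\ge\Phi_k+\frac s2d_k^2$. Hence, by Young's inequality,
$$\tfrac12d_k^2+\Phi_k+\tfrac s4d_k^2\le\tfrac12d_{k-1}^2+\tfrac1s\|q_k-p_k\|^2.$$
Summing with the weights $\omega_k$ yields $[\Phi]\le d_0^2+\frac s4[d^2]+A/s$. By A4, $\frac s4[d^2]\le\frac12[\Phi]$. Therefore $w^K\Phi_K\le[\Phi]\le4d_0^2+\Phi_0/s$ for every $K\ge1$. Since $\Psi\le(1+1/s)\Phi$, the proof is complete. \qed

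\end{document}
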